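# Smoothing Every Eigenvalue with Optimal Error up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Summary

Shi [15] gave a smoothing function for the sum of the $\kappa$ largest eigenvalues of a real symmetric $n\times n$ matrix. It is continuously differentiable when the parameter $\varepsilon$ is nonzero and strongly semismooth at $\varepsilon=0$. A difference of two such functions approximates the $\kappa$th eigenvalue $\lambda_\kappa$. The resulting error bound is of order $|\varepsilon|n$ in the middle of the spectrum.

In this paper we determine how well $\lambda_\kappa$ can be smoothed. Measure the error by its oscillation, that is, its supremum minus its infimum. Among all functions whose gradient is $1$-Lipschitz with respect to the spectral norm, the least error lies between
$$\ln\big(\kappa(n-\kappa+1)\big)-\tfrac34\quad\text{and}\quad \ln\big(\kappa(n-\kappa+1)\big).$$
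The upper value is attained by a function in closed form. This function is real analytic, its derivatives of all orders have bounds independent of $n$ and $\kappa$, and its scaled version is strongly semismooth at $\varepsilon=0$ with an explicit constant. It is exactly optimal under a stronger, variance-type bound on the Hessian. We also find the least error, again to within $3/4$, for the mean of any group of consecutive eigenvalues.

Chapter 1 reviews earlier work and states the main theorem. Chapter 2 constructs the smoothing functions for vectors, and Chapter 3 carries them over to matrices. Chapter 4 treats semismoothness. The lower bounds are proved in Chapter 5.

## List of Notation

- $\mathcal S_n$ is the space of real symmetric matrices of order $n\ge2$, with $\langle X,Y\rangle=\operatorname{tr}XY$, spectral norm $\|\cdot\|$ and trace norm $\|\cdot\|_1$.
- $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of $X$, and $x^{[1]}\ge\dots\ge x^{[n]}$ are the sorted components of $x\in\mathbb R^n$.
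- $\mathbf 1$ is the vector of ones and $\mathbf 1_A$ is the indicator vector of $A$. The functions $\exp$ and $\ln$ act on vectors componentwise.
- $e_\kappa$ is the $\kappa$th elementary symmetric polynomial, with $e_0=1$.
- $\operatorname{osc}u=\sup u-\inf u$. After adding the best constant to $u$, its uniform norm is $\frac12\operatorname{osc}u$.
- For integers $0\le j<k\le n$ we write
$$b=k-j,\qquad q=n-j,\qquad \Lambda=\ln\frac{kq}{b^2},$$
$$m(x)=m_{j,k}(x)=\frac1b\sum_{\kappa=j+1}^kx^{[\kappa]},\qquad M(X)=m(\lambda(X)).$$

# Chapter 1. Introduction

Consider the matrix $X(t)=\operatorname{Diag}(1,t,-1)$. Its middle eigenvalue is
$$\lambda_2(X(t))=\max\{-1,\min\{t,1\}\}.$$
This function has a convex kink at $t=-1$ and a concave kink at $t=1$. A smooth approximation of an interior eigenvalue therefore has to control curvature of both signs.

A differentiable function $F:\mathcal S_n\to\mathbb R$ is called *$L$-smooth* if
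$$\|\nabla F(X)-\nabla F(Y)\|_1\le L\|X-Y\|\qquad\text{for all }X,Y\in\mathcal S_n.$$
For $\varepsilon>0$, the exponential penalty function $\varepsilon\ln\sum_i\exp(\lambda_i(X)/\varepsilon)$ is $1/\varepsilon$-smooth and lies between $\lambda_1$ and $\lambda_1+\varepsilon\ln n$; see Nesterov [12]. Shi [15, (4.6) and Theorem 4.4] used binary entropy to smooth $\lambda_1+\dots+\lambda_\kappa$ with error at most $|\varepsilon|R_\kappa$, where
$$R_\kappa=n\ln n-\kappa\ln\kappa-(n-\kappa)\ln(n-\kappa).$$
The strong semismoothness of that function was deduced, without a constant, from the result of Sun and Sun [17] on eigenvalues. Subtracting two of these estimates gives an error bound of about $|\varepsilon|n\ln2$ for a middle eigenvalue.

Further smoothings of the sum of the largest components were studied by Todd [18]. The function $\ln e_\kappa(\exp x)$ is used by Berrada, Zisserman and Kumar [4] and by Amir, Basri and Nadler [1]. For a single order statistic, Ding et al. [8] work with an error bound of order $\varepsilon\kappa\ln n$. Bao, Bucht and Schnelli [3] use a quantile of a sigmoid-smoothed distribution function and obtain derivative bounds that do not depend on the rank. Such bounds are thus already known for vectors.

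The closest lower bound is due to Samakhoana and Grimmer [14]. They show that a convex $1$-smooth approximation of $\lambda_1$ has error oscillation asymptotically at least $0.8145\ln n$. We know of no earlier result that identifies even the leading constant for an interior eigenvalue.

Our smoothing function for $\lambda_{j+1}+\dots+\lambda_k$ is
$$\chi_{j,k}(\varepsilon,X)=\begin{cases}|\varepsilon|\ln\dfrac{e_k(\exp(\lambda(X)/|\varepsilon|))}{e_j(\exp(\lambda(X)/|\varepsilon|))},&\varepsilon\ne0,\\[2ex] \lambda_{j+1}(X)+\dots+\lambda_k(X),&\varepsilon=0.\end{cases}\tag{1.1}$$
We write $\psi_\kappa=\chi_{\kappa-1,\kappa}$, so that $\chi_{j,k}=\psi_{j+1}+\dots+\psi_k$. Once the eigenvalues are known, (1.1) can be evaluated without solving any equation.

Replacing $F(X)$ by $LF(X/L)$ shows that only the product of the smoothness constant and the error matters. We therefore define
$$E_{j,k}=\inf\{\operatorname{osc}(F-M):\ F\text{ is }1\text{-smooth}\}.$$
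Neither convexity nor orthogonal invariance is required of $F$. Let $V_{j,k}$ be the corresponding infimum over the $C^2$ functions that satisfy
$$|D^2F(X)[H,H]|\le1-(DF(X)[H])^2\qquad\text{for all }X\text{ and all }\|H\|\le1.\tag{1.2}$$
The exponential penalty function with $\varepsilon=1$ satisfies (1.2), since its Hessian is bounded by a variance.

**Main Theorem.** *Let $0\le j<k\le n$.*

(a) *For all $(\varepsilon,X)$,*
$$-|\varepsilon|\ln\binom kb\le\chi_{j,k}(\varepsilon,X)-\sum_{\kappa=j+1}^k\lambda_\kappa(X)\le|\varepsilon|\ln\binom qb.\tag{1.3}$$
*For $\varepsilon\neq0$, the function $\chi_{j,k}$ is real analytic, it is $b/|\varepsilon|$-smooth in $X$, and*
$$|D_X^p\chi_{j,k}(\varepsilon,X)[H,\dots,H]|\le2b\,p!\,(2/\pi)^p|\varepsilon|^{1-p}\|H\|^p\qquad(p\ge1).\tag{1.4}$$

(b) *$\chi_{j,k}$ is strongly semismooth at every point $(0,X)$, with the global estimate (4.2).*

(c) *$\Lambda-\frac34\le E_{j,k}\le\Lambda$, and $V_{j,k}=\Lambda$.*

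For a single eigenvalue we have $\Lambda=\ln(\kappa(n-\kappa+1))$, and $\psi_\kappa(1,\cdot)$ attains this value. Smoothing the median thus costs asymptotically twice as much as smoothing the largest eigenvalue. For Shi's sum of the $\kappa$ largest eigenvalues, with $0<\kappa<n$, the error in (1.3) is $|\varepsilon|\ln\binom n\kappa<|\varepsilon|R_\kappa$.

For general $b$, the function $\chi_{j,k}(1,\cdot)/b$ has error at most $\Lambda+2$. The upper bound $\Lambda$ in (c) then comes from a second construction, for which (a) and (b) are not claimed. The exact position of $E_{j,k}$ in its interval of length $3/4$ is left open.

# Chapter 2. Smoothing Functions for the Ordered Components

## 2.1 Admissible functions

For $f:\mathbb R^n\to\mathbb R$, put $f^\sharp(x)=-f(-x)$. Then
$$m_{j,k}^\sharp=m_{n-k,n-j}.$$
The passage from $(j,k)$ to $(n-k,n-j)$ preserves $b$ and exchanges $k$ and $q$. We refer to it as *reflection*.

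**Definition 1.** A function $f$ is *admissible* if it is symmetric, $f(x+t\mathbf 1)=f(x)+t$ for all $x$ and $t$, and both $y\mapsto\exp f(\ln y)$ and $y\mapsto\exp f^\sharp(\ln y)$ are concave on $\mathbb R^n_{++}$.

The two concavity conditions bound the curvature from the two sides.

**Lemma 2.1.** *Let $f$ be admissible and $C^2$, and let $g=\nabla f(x)$. Then $g\ge0$, $\sum_ig_i=1$, and*
$$|h^T\nabla^2f(x)h|\le\sum_ig_ih_i^2-(g^Th)^2\qquad(h\in\mathbb R^n),\tag{2.1}$$
$$|g_i-g_l|\le\tfrac12(g_i+g_l)|x_i-x_l|\qquad(1\le i,l\le n).\tag{2.2}$$

*Proof.* Let $\rho(y)=\exp f(\ln y)$ and $y=\exp x$. A positive concave function on $\mathbb R^n_{++}$ is nondecreasing in each variable, so $g\ge0$. The identity $f(x+t\mathbf 1)=f(x)+t$ gives $\sum_ig_i=1$.

The second derivative of $\rho$ at $y$ in the direction $(y_ih_i)_i$ is
$$\rho(y)\Big(h^T\nabla^2f(x)h+(g^Th)^2-\sum_ig_ih_i^2\Big),$$
and it is nonpositive. At $-x$, the function $f^\sharp$ has gradient $g$ and Hessian $-\nabla^2f(x)$. The same computation for $f^\sharp$ completes the proof of (2.1).

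If $x_i=x_l$, then $g_i=g_l$ by symmetry. Suppose that $d=x_i-x_l>0$. Apply the monotonicity of $-\nabla\rho$ to $y$ and to the vector obtained by exchanging $y_i$ and $y_l$. This gives $\partial_i\rho(y)\le\partial_l\rho(y)$, that is, $g_i\le e^dg_l$. The same argument for $f^\sharp$ at $-x$ gives $g_l\le e^dg_i$. Hence
$$|g_i-g_l|\le(g_i+g_l)\tanh(d/2)\le(g_i+g_l)\,d/2.\qquad\square$$

## 2.2 The smoothing function of the $\kappa$th largest component

For $1\le\kappa\le n$, define
$$\rho_\kappa=\frac{e_\kappa}{e_{\kappa-1}},\qquad\varphi_\kappa(x)=\ln\rho_\kappa(\exp x).$$
The next lemma is classical. Concavity is due to Marcus and Lopes [11], the recursion in terms of parallel sums appears in [2], and the half-plane property is discussed in [5]. We include the short proof.

**Lemma 2.2.** *The function $\rho_\kappa$ is concave on $\mathbb R^n_{++}$. If $y\in\mathbb C^n$ and $\operatorname{Re}y_i>0$ for all $i$, then $e_{\kappa-1}(y)$ and $e_\kappa(y)$ are nonzero and $\operatorname{Re}\rho_\kappa(y)>0$.*

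*Proof.* We use induction on $\kappa$, for any number of variables that is at least $\kappa$. The case $\kappa=1$ is clear. Let $y^{(i)}$ be $y$ with its $i$th component deleted. The identities
$$\kappa e_\kappa(y)=\sum_iy_ie_{\kappa-1}(y^{(i)}),\qquad e_{\kappa-1}(y)=e_{\kappa-1}(y^{(i)})+y_ie_{\kappa-2}(y^{(i)})$$
and the induction hypothesis give
$$\kappa\rho_\kappa(y)=\sum_i\Big(\frac1{y_i}+\frac1{\rho_{\kappa-1}(y^{(i)})}\Big)^{-1}.$$
The open right half-plane is closed under sums and reciprocals. The function $(s^{-1}+t^{-1})^{-1}$ is concave and increasing on $\mathbb R^2_{++}$. Both assertions follow. $\square$

**Theorem 2.3.** *The function $\varphi_\kappa$ is admissible and real analytic, and*
$$-\ln\binom kb\le\sum_{\kappa=j+1}^k\big(\varphi_\kappa(x)-x^{[\kappa]}\big)\le\ln\binom qb,\tag{2.3}$$
$$\partial_i\varphi_\kappa(x)\le\exp(-|x_i-\varphi_\kappa(x)|).\tag{2.4}$$
*In particular, $|\varphi_\kappa(x)-x^{[\kappa]}|\le\ln n$.*

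*Proof.* Since $e_\kappa(1/y)=e_{n-\kappa}(y)/e_n(y)$, we have $\varphi_\kappa^\sharp=\varphi_{n-\kappa+1}$. Admissibility now follows from Lemma 2.2 and the homogeneity of $\rho_\kappa$. Analyticity is clear.

Let $y=\exp x$, and assume that $y_1\ge\dots\ge y_n$. Split each set of $k$ indices into its $j$ smallest and its $b$ largest indices. The second part lies in $\{j+1,\dots,n\}$, so
$$e_k(y)\le e_j(y)\,e_b(y_{j+1},\dots,y_n)\le e_j(y)\binom qb\,y_{j+1}\cdots y_k.$$
This is the upper bound in (2.3). The lower bound follows by reflection.

Finally,
$$\partial_i\varphi_\kappa(x)\le\frac{y_ie_{\kappa-1}(y^{(i)})}{e_\kappa(y)}\le\frac{y_i}{\rho_\kappa(y)}=\exp(x_i-\varphi_\kappa(x)).$$
The same inequality for $\varphi_\kappa^\sharp$ at $-x$ gives (2.4). $\square$

## 2.3 The mean of consecutive components

For $b\ge2$ we improve the error by an implicit construction. It uses the representation of a sum of largest components as a minimum over a threshold, as in [13]. When both parameters $a,c$ below are zero, the kernel $\omega$ is an affine image of the Laplace distribution function used in [16].

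Let $\sigma(u)=e^u-1-u$ for $u\le0$ and $\sigma(u)=0$ for $u\ge0$. This function is convex, and $-1<\sigma'\le0$. For $a,c\ge0$, put
$$\omega(z,a,c)=z+\sigma(z+a)-\sigma(c-z)=\begin{cases}e^{z+a}-1-a,&z\le-a,\\ z,&-a\le z\le c,\\ 1+c-e^{c-z},&z\ge c.\end{cases}$$
As a function of $z$, it is strictly increasing, $1$-Lipschitz and bounded above by $1+c$. For $z\in\mathbb R^n$, define
$$B(z,a,c)=\sum_i\omega(z_i,a,c)+(n-k)(1+a)-j(1+c),$$
$$\Psi_{j,k}(z)=\min_{a\ge0}\max_{c\ge0}B(z,a,c).$$

For fixed $z$, the expression $B$ is a function of $a$ plus a function of $c$. Hence the minimum and maximum commute. Both are attained in $[0,\|z\|_\infty]$, so $\Psi=\Psi_{j,k}$ is continuous. Since $\omega(-z,a,c)=-\omega(z,c,a)$, we also have
$$\Psi_{j,k}^\sharp=\Psi_{n-k,n-j}.\tag{2.5}$$

**Lemma 2.4.** *For each $x$ there is a unique number $f_{j,k}(x)$ such that $\Psi(x-f_{j,k}(x)\mathbf 1)=0$. The function $f_{j,k}$ is admissible, and*
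$$-\ln(k/b)\le f_{j,k}-m\le\ln(q/b).\tag{2.6}$$

*Proof.* Let $t>0$. Choose $a$ optimal for $z+t\mathbf 1$ and $c$ optimal for $z$. Then
$$\Psi(z+t\mathbf 1)\ge B(z+t\mathbf 1,a,c)>B(z,a,c)\ge\Psi(z).$$
Thus $\Psi$ is strictly increasing in the direction $\mathbf 1$.

Put $\ell=\ln(q/b)$, and let $z$ be nonincreasing with $m(z)\le-\ell$. Choose $a=-\ell-z_k$. This number is nonnegative, and $\omega(z_k,a,c)=b/q-1-a$ for every $c\ge0$. We bound $\omega(z_i,a,c)$ by

- $1+c$ for $i\le j$,
- $\omega(z_k,a,c)+z_i-z_k$ for $j<i\le k$,
- $\omega(z_k,a,c)$ for $i>k$.

Since $q-(n-k)=b$, this gives
$$B(z,a,c)\le q\Big(\frac bq-1-a\Big)+b(m(z)-z_k)+(n-k)(1+a)=b(m(z)+\ell)\le0.$$
Hence $\Psi(z)\le0$. By (2.5), $m(z)\ge\ln(k/b)$ implies $\Psi(z)\ge0$. This proves existence, uniqueness and (2.6). Symmetry and the identity $f_{j,k}(x+t\mathbf 1)=f_{j,k}(x)+t$ are immediate.

It remains to prove concavity. For fixed $a$, the function $\xi(s)=\ln s+\sigma(\ln s+a)$ is concave on $(0,\infty)$: it is $C^1$, affine for $s\le e^{-a}$, and equal to $\ln s$ afterwards. Checking these two ranges shows that
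$$\omega(\ln s,a,c)=\xi(s)-\sigma(c-\xi(s)).$$
The function $(v,c)\mapsto v-\sigma(c-v)$ is jointly concave and increasing in $v$. Therefore $B(\ln y,a,c)$ is jointly concave in $(y,c)$. Maximizing over $c$ and then minimizing over $a$ shows that $\Psi(\ln y)$ is concave.

The function $\rho(y)=\exp f_{j,k}(\ln y)$ is positive and homogeneous of degree one. The set $\{\rho\ge1\}=\{y:\Psi(\ln y)\ge0\}$ is convex, so $\rho$ is concave. By (2.5), $f_{j,k}^\sharp=f_{n-k,n-j}$, which gives the second concavity condition. $\square$

**Theorem 2.5.** *For each $\eta>0$ there is an admissible $C^\infty$ function $f$ with $\operatorname{osc}(f-m)\le\Lambda+2\eta$.*

*Proof.* Convolve $f_{j,k}$ with a smooth, permutation invariant probability density supported in $[-\eta,\eta]^n$. A translation of $x$ is a coordinate scaling of $y=\exp x$, and a weighted geometric mean of positive concave functions is concave. So the convolution is admissible. The error bound follows from (2.6), because $m$ is $1$-Lipschitz in the maximum norm. $\square$

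# Chapter 3. Smoothing Approximation to Eigenvalues

## 3.1 Spectral functions

We use the following formulas of Lewis [9] and Lewis and Sendov [10].

**Proposition 3.1.** *Let $f$ be symmetric and $C^2$. Then $F=f\circ\lambda$ is $C^2$. If $X=U\operatorname{Diag}(x)U^T$ with $U$ orthogonal, and $g=\nabla f(x)$, then $\nabla F(X)=U\operatorname{Diag}(g)U^T$. If the components of $x$ are distinct, then*
$$D^2F(X)[H,H]=h^T\nabla^2f(x)h+\sum_{i\ne l}\frac{g_i-g_l}{x_i-x_l}\widetilde H_{il}^2,$$
*where $\widetilde H=U^THU$ and $h$ is the diagonal of $\widetilde H$.*

**Lemma 3.2.** *If $f$ is admissible and $C^2$, then $F=f\circ\lambda$ is $1$-smooth and satisfies (1.2).*

*Proof.* By Lemma 2.1, $G=\nabla F(X)$ is positive semidefinite with trace one. Hence
$$Q(H)=\operatorname{tr}(GH^2)-(\operatorname{tr}GH)^2$$
is a nonnegative quadratic form, and $Q(H)\le\|H\|^2-(DF(X)[H])^2$.

If $X$ has distinct eigenvalues, then (2.1) and (2.2) give
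$$|D^2F(X)[H,H]|\le\sum_ig_i\widetilde H_{ii}^2-(g^Th)^2+\sum_{i\ne l}\frac{g_i+g_l}2\widetilde H_{il}^2=Q(H).$$
By continuity this holds for all $X$, which proves (1.2). For $\|H\|,\|K\|\le1$, polarization gives
$$|D^2F(X)[H,K]|\le\frac{Q(H+K)+Q(H-K)}4=\frac{Q(H)+Q(K)}2\le1.$$
Integrating along a segment shows that $F$ is $1$-smooth. $\square$

## 3.2 Smoothing approximation

Let $\Phi_\kappa=\varphi_\kappa\circ\lambda$, so that $\psi_\kappa(\varepsilon,X)=|\varepsilon|\Phi_\kappa(X/|\varepsilon|)$ for $\varepsilon\ne0$. For $a>0$, define the tube
$$\mathcal T_a=\{X+\mathrm iY:\ X,Y\in\mathcal S_n,\ \|Y\|<a\}.$$

**Lemma 3.3.** *$\Phi_\kappa$ extends holomorphically to $\mathcal T_{\pi/2}$, and $|\operatorname{Im}\Phi_\kappa|<\pi/2$ there.*

*Proof.* Let $Z=X+\mathrm iY\in\mathcal T_{\pi/2}$ have eigenvalues $z_1,\dots,z_n$. We use Bendixson's observation on their imaginary parts. If $v$ is a unit eigenvector for $z_l$, then $\operatorname{Im}z_l=v^*Yv$, so $|\operatorname{Im}z_l|<\pi/2$. Thus $\operatorname{Re}e^{z_l}>0$ for every $l$.

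The number $e_\kappa(e^{z_1},\dots,e^{z_n})$ is the coefficient of $t^\kappa$ in $\det(I+te^Z)$, so it is an entire function of $Z$. By Lemma 2.2, $\rho_\kappa(e^{z_1},\dots,e^{z_n})$ is holomorphic on the tube and has positive real part. Its principal logarithm is the required extension. $\square$

**Theorem 3.4.** *Part (a) of the Main Theorem holds. Moreover, $E_{j,k}\le\Lambda$ and $V_{j,k}\le\Lambda$.*

*Proof.* The estimate (1.3) is (2.3) after scaling. Lemmas 3.2 and 3.3 give the smoothness constant and analyticity.

For (1.4), let $\|H\|\le1$ and write $\Phi_\kappa(X+zH)=\sum_pc_pz^p$ for $|z|<\pi/2$. The coefficients are real. For $p\ge1$ and $0<r<\pi/2$, Lemma 3.3 gives
$$|c_p|r^p=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}\Phi_\kappa(X+re^{\mathrm it}H)\sin pt\,dt\Big|\le\frac1\pi\cdot\frac\pi2\cdot4=2.$$
Let $r\to\pi/2$, rescale, and sum over $\kappa=j+1,\dots,k$.

The last assertion follows from Theorem 2.5 and Lemma 3.2 as $\eta\to0$. $\square$

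Since $\binom Nb\le(eN/b)^b$, the estimate (1.3) also gives the bound $\Lambda+2$ for $\chi_{j,k}(1,\cdot)/b$ stated in Chapter 1.

# Chapter 4. Semismoothness

## 4.1 Preliminaries

Let $\partial F$ denote Clarke's generalized gradient of a locally Lipschitz function $F$. By [6, Theorem 2.5.1], $\partial F(z)$ is the convex hull of the limits of gradients at points tending to $z$. These points may be required to avoid any given null set.

**Definition 2.** A locally Lipschitz function $F$ is *strongly semismooth* at $z$ if it is directionally differentiable at $z$ and
$$F(z+h)-F(z)-Vh=O(\|h\|^2)\qquad\text{as }h\to0,\quad V\in\partial F(z+h).$$

**Lemma 4.1.** *The function $\chi_{0,k}$ is convex on $\mathbb R\times\mathcal S_n$. Consequently, every $\chi_{j,k}$ is locally Lipschitz and directionally differentiable.*

*Proof.* The function $\ln e_k(\exp x)$ is symmetric and convex. By Davis' theorem [7], a symmetric convex function of the eigenvalues is a convex function of the matrix. Its perspective $\chi_{0,k}$ is therefore convex for $\varepsilon>0$, and by (1.3) also for $\varepsilon\ge0$.

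It is nondecreasing in $\varepsilon\ge0$, because $(\sum_Ia_I^{1/\varepsilon})^\varepsilon$ is nondecreasing in $\varepsilon>0$ for positive numbers $a_I$. Composition with $|\varepsilon|$ thus preserves convexity. For $j\ge1$ we have $\chi_{j,k}=\chi_{0,k}-\chi_{0,j}$, a difference of finite convex functions. $\square$

**Lemma 4.2.** *If $g=\nabla\varphi_\kappa(x)$, then*
$$\Big(\sum_ig_i(x_i-x^{[\kappa]})^2\Big)^{1/2}\le2+2\ln n.\tag{4.1}$$

*Proof.* By (2.4), the indices with $|x_i-\varphi_\kappa(x)|>t$ have total weight at most $\min\{1,ne^{-t}\}$. Hence
$$\sum_ig_i(x_i-\varphi_\kappa(x))^2\le\int_0^\infty2t\min\{1,ne^{-t}\}\,dt=(\ln n)^2+2\ln n+2\le(2+\ln n)^2.$$
Now use $|\varphi_\kappa(x)-x^{[\kappa]}|\le\ln n$ and Minkowski's inequality. $\square$

## 4.2 Semismoothness of $\chi_{j,k}$

Let $\gamma_\kappa(X)$ be the distance from $\lambda_\kappa(X)$ to the nearest eigenvalue of $X$ with a different value. If $X$ is a multiple of the identity, put $\gamma_\kappa(X)=\infty$.

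**Theorem 4.3.** *For all $X,H\in\mathcal S_n$, all $\varepsilon\in\mathbb R$ and all $V\in\partial\chi_{j,k}(\varepsilon,X+H)$,*
$$|\chi_{j,k}(\varepsilon,X+H)-\chi_{j,k}(0,X)-V(\varepsilon,H)|\le4\big(\|H\|+(1+\ln n)|\varepsilon|\big)^2\sum_{\kappa=j+1}^k\frac1{\gamma_\kappa(X)}.\tag{4.2}$$
*In particular, $\chi_{j,k}$ is strongly semismooth at $(0,X)$.*

*Proof.* First let $\varepsilon\ne0$. It suffices to treat one summand $\psi_\kappa$. Let $u_i$ be orthonormal eigenvectors of $X+H$, with ordered eigenvalues $\mu_i$. Put $g=\nabla\varphi_\kappa(\mu/|\varepsilon|)$. Then
$$G=\nabla_X\psi_\kappa(\varepsilon,X+H)=\sum_ig_iu_iu_i^T.$$
Since $\psi_\kappa$ is positively homogeneous of degree one, Euler's identity shows that the remainder equals
$$\langle G,X\rangle-\lambda_\kappa(X)=\langle G,W\rangle,\qquad W=X-\lambda_\kappa(X)I.$$

If $W=0$, we are done. Otherwise each eigenvalue of $W$ is zero or has modulus at least $\gamma_\kappa(X)$, so $\pm W\preceq W^2/\gamma_\kappa(X)$. Therefore
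$$|\langle G,W\rangle|\le\frac1{\gamma_\kappa(X)}\sum_ig_i\|Wu_i\|_2^2.$$
Weyl's inequality $|\mu_\kappa-\lambda_\kappa(X)|\le\|H\|$ gives
$$\|Wu_i\|_2\le|\mu_i-\lambda_\kappa(X)|+\|H\|\le|\mu_i-\mu_\kappa|+2\|H\|.$$
By (4.1) and Minkowski's inequality, $\sum_ig_i\|Wu_i\|_2^2\le\big(2\|H\|+(2+2\ln n)|\varepsilon|\big)^2$. This proves (4.2) for $\varepsilon\ne0$.

For $\varepsilon=0$, every $V$ is a convex combination of limits of gradients taken outside the null set $\{0\}\times\mathcal S_n$. The inequality is preserved under these limits and combinations. Lemma 4.1 supplies the remaining conditions of Definition 2. $\square$

# Chapter 5. Optimality of the Approximation

## 5.1 Reduction to symmetric functions

We treat both lower bounds together. Put $\theta=0$ if $F$ is assumed to be $1$-smooth, and $\theta=1$ if $F$ is assumed to satisfy (1.2). Suppose that
$$\delta=\operatorname{osc}(F-M)<\infty.$$

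Averaging over permutations and examining points with tied components are ideas taken from [14]. The argument there relies on convexity. We will instead follow one partial derivative along two paths that start from a common point.

**Lemma 5.1.** *There is a symmetric function $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $f(x+t\mathbf 1)=f(x)+t$ and $\operatorname{osc}(f-m)\le\delta$. Moreover, for every $x$ and every index set $A$, the function $w(s)=\frac d{ds}f(x+s\mathbf 1_A)$ satisfies, almost everywhere,*
$$|w'|\le\tfrac14\quad\text{if }\theta=0,\qquad\qquad|w'|\le w(1-w)\quad\text{if }\theta=1.\tag{5.1}$$

*Proof.* Let $f_0(x)=F(\operatorname{Diag}x)$. Its gradient is Lipschitz; for $\theta=1$ this follows by polarization. The gradient is also bounded, by Taylor's formula, since $f_0-m$ is bounded and $m$ is Lipschitz.

For $\|h\|_\infty\le1$, the function $u(r)=f_0(x+rh)$ satisfies
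$$|u'(t)-u'(s)|\le\int_s^t\big(1-\theta u'(r)^2\big)\,dr\qquad(s<t).\tag{5.2}$$
By Jensen's inequality, (5.2) is inherited by the averages
$$f_T(x)=\frac1{n!\,T}\sum_P\int_0^T\big(f_0(Px+t\mathbf 1)-t\big)\,dt,$$
where $P$ runs over the permutation matrices. These averages also inherit the bounds on $f_0-m$, on the gradient and on its Lipschitz constant. In addition,
$$|f_T(x+s\mathbf 1)-f_T(x)-s|\le|s|\delta/T.$$
By the Arzelà–Ascoli theorem, a sequence $f_T$ with $T\to\infty$ converges locally in $C^1$. Its limit $f$ satisfies (5.2) and the assertions in the first sentence of the lemma.

Finally, take $h=2\mathbf 1_A-\mathbf 1$ and $u(r)=f(x+rh)$. Then $f(x+s\mathbf 1_A)=u(s/2)+s/2$, so $w(s)=(1+u'(s/2))/2$. Now (5.2) gives (5.1). $\square$

For $\theta=1$, continuity and (5.1) imply that $0\le w\le1$ everywhere. Note also that $f^\sharp$ has all the properties in Lemma 5.1 for the reflected pair $(n-k,n-j)$.

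## 5.2 The lower bounds

Call $x$ a *base point* if it is nonincreasing and $x_{j+1}=\dots=x_k$. Both $f-m$ and $\nabla f$ are unchanged when a multiple of $\mathbf 1$ is added to the argument. We may therefore take this common value to be zero.

For $s\ge0$, define
$$x_i(s)=\begin{cases}x_i,&i\le j,\\ \min\{x_i,-s\},&i>j.\end{cases}$$
Along this path the middle block moves down and collects each component that it meets. The size of the moving block is
$$N(s)=\#\{i>j:\ x_i\ge-s\}.$$
By symmetry, all components in the block have the same partial derivative $g(s)=\partial_kf(x(s))$. The function $g$ is Lipschitz, also across the points where $N$ jumps.

Put $\Delta(s)=(f-m)(x(s))$. Since $m(x(s))=-s$, Lemma 5.1 gives, almost everywhere,
$$\Delta'=1-Ng,\qquad|g'|\le\frac1{4N}\ \text{ if }\theta=0,\qquad|g'|\le g(1-Ng)\ \text{ if }\theta=1.\tag{5.3}$$

**Theorem 5.2.** *If $F$ satisfies (1.2), then $\operatorname{osc}(F-M)\ge\Lambda$.*

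*Proof.* Let $x$ be a base point with $g_0=\partial_kf(x)>0$. By (5.3), the function $g(s)\exp\Delta(s)$ is nondecreasing. For large $s$ we have $N(s)=q$, and hence $g(s)\le1/q$. It follows that
$$\sup(f-m)\ge(f-m)(x)+\ln(qg_0).$$
The same argument for $f^\sharp$, at $-x$ written in reverse order, gives
$$\inf(f-m)\le(f-m)(x)-\ln(kg_0).$$
Thus $\delta\ge\ln(kqg_0^2)$.

It remains to choose $x$. Let its first $j$ components be $R$, the next $b$ components be $t$, and the others be $-R$. As $t$ runs from $-R$ to $R$, the value of $f$ increases by at least $2R-\delta$. By the mean value theorem, $bg_0\ge1-\delta/(2R)$ for some $t$. Letting $R\to\infty$ gives $\delta\ge\ln(kq/b^2)$. $\square$

For $\theta=0$, the spacing of the components has to be chosen with care.

**Lemma 5.3.** *Let $\theta=0$. There are numbers $0=x_{j+1}=\dots=x_k\ge x_{k+1}\ge\dots\ge x_n$ such that, for every choice of $x_1\ge\dots\ge x_j\ge0$,*
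$$\sup(f-m)\ge(f-m)(x)+\ln(q/b)-\tfrac38.$$

*Proof.* Put $r=q/b$. For $u\ge1$, let $\nu(u)$ be the integer with $2\nu-1\le u<2\nu+1$, and define
$$s(u)=\int_1^u\frac{4\nu(v)}{v^2}\,dv.$$
For each integer $l\ge1$ with $2l-1<r$, place $b$ components at $-s(2l-1)$. This uses fewer than $q$ components, since each such $l$ is less than $r$. Place the rest of the last $q$ components at $-s(r)$. Then
$$N(s(u))=b\nu(u)\quad(1\le u<r),\qquad N(s(r))=q.$$

Let $\tau=\max\{0,\,qg(s(r))-1\}$. Integrating the bound on $g'$ in (5.3) backwards from $s(r)$ gives
$$g(s(u))\le\frac{1+\tau}q+\int_u^r\frac{dv}{bv^2}=\frac1{bu}+\frac\tau q.$$
Substituting this in the formula for $\Delta'$, we obtain
$$\Delta(s(r))-\Delta(0)\ge\int_1^r\frac{4\nu(u-\nu)}{u^3}\,du-\frac\tau r\int_1^r\frac{4\nu^2}{u^2}\,du,\tag{5.4}$$
where $\nu=\nu(u)$.

The first integrand equals $1/u-(u-2\nu)^2/u^3$. Moreover,
$$\int_1^\infty\frac{(u-2\nu)^2}{u^3}\,du\le\Big(\ln3-\frac89\Big)+\frac23\sum_{l\ge2}\frac1{(2l-1)^3}<0.210+0.035<\frac14.$$
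Here the part over $[1,3]$ is evaluated exactly, and $u\ge2l-1$ is used on $[2l-1,2l+1]$.

For the second integral, the function $4\nu(u-\nu)/u$ is continuous, vanishes at $u=1$, and has derivative $4\nu^2/u^2$ except at the odd integers. It is at most $u$, so the integral is at most $r$. Thus (5.4) gives
$$\Delta(s(r))\ge\Delta(0)+\ln r-\tfrac14-\tau.$$

If $\tau=0$, the proof is complete. Otherwise, raise the last $q$ components of $x(s(r))$ by $d=4\tau$. The initial derivative of $f$ in this direction is $1+\tau$. By (5.1), $f$ increases by at least $(1+\tau)d-d^2/8$, while $m$ increases by at most $d$. So $f-m$ gains at least $2\tau^2$. Since $2\tau^2-\tau\ge-\frac18$, the lemma follows. $\square$

**Theorem 5.4.** *If $F$ is $1$-smooth, then $\operatorname{osc}(F-M)\ge\Lambda-\frac34$.*

*Proof.* Choose $x_{k+1},\dots,x_n$ by Lemma 5.3. Choose $x_1,\dots,x_j$ by the same lemma for $f^\sharp$ and the reflected pair, reversing signs and order. The two choices concern disjoint sets of components, so they define a single base point $x$. At this point,
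$$\sup(f-m)-(f-m)(x)\ge\ln(q/b)-\tfrac38,$$
$$(f-m)(x)-\inf(f-m)\ge\ln(k/b)-\tfrac38.$$
Adding these inequalities gives the result. $\square$

Theorems 3.4, 4.3, 5.2 and 5.4 together prove the Main Theorem.

## 5.3 Analytic smoothing functions

Finally, we show that no function with the property in Lemma 3.3 approximates $\lambda_\kappa$ better than ours.

**Corollary 5.5.** *Let $a>0$. Suppose that $F:\mathcal S_n\to\mathbb R$ extends holomorphically to $\mathcal T_a$, with $|\operatorname{Im}F|<a$ there. Then*
$$\operatorname{osc}(F-\lambda_\kappa)\ge\frac{2a}\pi\ln\big(\kappa(n-\kappa+1)\big).$$
*The function $F=\psi_\kappa(2a/\pi,\cdot)$ satisfies the hypothesis and gives equality.*

*Proof.* By scaling, assume that $a=\pi/2$. For $\|H\|\le1$, the function $u(z)=F(X+zH)-F(X)$ maps the strip $|\operatorname{Im}z|<\pi/2$ into itself. Hence
$$v(\zeta)=\tanh\big(\tfrac12u(2\operatorname{artanh}\zeta)\big)=u'(0)\zeta+u''(0)\zeta^2+\cdots$$
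maps the unit disc into itself. The Schwarz–Pick inequality for $v(\zeta)/\zeta$ gives $|u''(0)|\le1-u'(0)^2$, which is (1.2). The lower bound now follows from Theorem 5.2. The last assertion follows from Lemma 3.3 and (1.3). $\square$

# Bibliography

[1] T. Amir, R. Basri and B. Nadler, "The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty", arXiv:2005.09021, 2020.

[2] W. N. Anderson, T. D. Morley and G. E. Trapp, "Symmetric function means of positive operators", *Linear Algebra Appl.*, 60 (1984), 129–143.

[3] Z. Bao, T. Bucht and K. Schnelli, "Order statistics for edge eigenvectors of Wigner matrices", arXiv:2606.17425, 2026.

[4] L. Berrada, A. Zisserman and M. P. Kumar, "Smooth loss functions for deep top-k classification", arXiv:1802.07595, 2018.

[5] Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, "Homogeneous multivariate polynomials with the half-plane property", *Adv. Appl. Math.*, 32 (2004), 88–187.

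[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] C. Davis, "All convex invariant functions of hermitian matrices", *Arch. Math.*, 8 (1957), 276–278.

[8] Y. Ding, Q. Li, Y. Shi, L. Sun and L. Zhang, "Gaussian multiplier bootstrap procedure for the kth largest coordinate of high-dimensional statistics", arXiv:2508.14400, 2025.

[9] A. S. Lewis, "Derivatives of spectral functions", *Math. Oper. Res.*, 21 (1996), 576–588.

[10] A. S. Lewis and H. S. Sendov, "Twice differentiable spectral functions", *SIAM J. Matrix Anal. Appl.*, 23 (2001), 368–386.

[11] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices", *Canad. J. Math.*, 9 (1957), 305–312.

[12] Yu. Nesterov, "Smoothing technique and its applications in semidefinite optimization", *Math. Program.*, 110 (2007), 245–259.

[13] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk", *J. Risk*, 2 (2000), 21–41.

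[14] T. Samakhoana and B. Grimmer, "An elementary proof of the near optimality of LogSumExp smoothing", arXiv:2512.10825, 2025.

[15] S. Shi, *Smooth Convex Approximation and Its Applications*, M.Sc. thesis, National University of Singapore, 2004.

[16] Ł. Struski, M. B. Bednarczyk, I. T. Podolak and J. Tabor, "LapSum – one method to differentiate them all: ranking, sorting and top-k selection", ICML, 2025.

[17] D. Sun and J. Sun, "Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems", *SIAM J. Numer. Anal.*, 40 (2003), 2352–2367.

[18] M. J. Todd, "On max-k-sums", *Math. Program.*, 171 (2018), 489–517.

**Keywords:** smoothing function, interior eigenvalue, spectral norm, strong semismoothness, elementary symmetric polynomial, lower bound.
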